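# Mobile Edge Caching with Location Differentiation: The Largest Coding Gain at Constant Miss Ratio Is $2^{\Theta(d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When edge nodes cache their locally most popular files, their caches differ, and a shared backhaul can exploit the differences by coding. This paper bounds the load that can be saved in this way. We assume that each node independently makes at most one request per slot, with probabilities linear in $d$ file features common to all locations. Suppose that every node stores its $c$ most popular files, with no tie at the cutoff, and that the miss ratio is at least $\varepsilon\in(0,1/2]$. Then no delivery code, linear or not, gains more than a factor $(16/\varepsilon)^{3d+2}$ over plain multicast, whatever the cache size and the numbers of nodes and files. An explicit family of such networks attains a gain of $\Omega(1.29^d)$. Hence, for fixed $\varepsilon$, the largest gain is $2^{\Theta(d)}$. The converse rests on a density theorem for points and half-spaces that is singly exponential in the dimension. If the placement is unrestricted, a scheme that ignores location has load at most $11$ times the optimum plus $4d$ files.

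## I. Introduction

Video traffic places a heavy load on the backhaul of mobile networks. Storage at edge nodes (ENs) relieves it, but an EN can hold only part of the library, and the best part to hold depends on where the EN is. Yang *et al.* [1], [2] modeled the demand for a file as the inner product of a $d$-dimensional feature vector with a location parameter. Their algorithm aims to learn the $c$ most popular files of each location. On separate backhaul links, this *top-$c$ placement* minimizes the expected load. The conclusion of [1] raises the question of how location differentiation affects coded caching.

Coded caching, introduced by Maddah-Ali and Niesen [3], [4], uses a shared link to serve several requests with one transmission. For a popularity profile common to all users, Ji *et al.* [5] and Zhang *et al.* [6] obtained order-optimal schemes. Ji *et al.* also observed that top-$c$ placement then allows no coding gain, since all caches are equal. For differing preferences, converse bounds have concentrated on special structures. Wan *et al.* [7] treated a ring of locations within a factor of 3. Brunero and Elia treated symmetric demand sets [8] and groups with common and private files [9]. The closest result is [8], which bounds the gain of selfish caching for one symmetric family. To our knowledge, no earlier bound covers all profiles of the linear model.

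In this paper, we ask how far coding can improve on the placement sought in [1]. There are three obstacles. Firstly, a converse must cover nonlinear codes on networks without any symmetry. Secondly, the general density theorem for geometric relations [15] loses a factor $2^{O(d\log d)}$, which is too much to identify the growth rate. Thirdly, request distributions vary among ENs, and repeated requests are already merged by multicast. For independent requests and features common to all ENs, we prove the following.

- Coded delivery can improve top-$c$ placement by a factor $\Omega(1.29^d)$ while at least half of the requests miss (Theorem 1).
- When the miss ratio is bounded below and there is no tie at the cutoff, the factor is at most $2^{O(d)}$ (Theorem 2).
- When the placement is unrestricted, a scheme that uses only aggregate popularity is optimal up to a constant factor and $O(d)$ additional files (Theorem 3).

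Section II sets up the model. Section III gives the construction, and Section IV the converse. Section V compares with unrestricted placement, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Network Model

A server holds $F$ independent files of $B$ uniform bits. Each of $N$ ENs can store $cB$ bits, where $1\le c<F$ is an integer. In contrast to [1], the ENs share one error-free broadcast link.

After the caches are filled, each EN requests at most one file, independently of the other ENs. The request vector is known to all. The server broadcasts a string whose length depends on this vector, and each EN must recover its file exactly. The *load* is the expected length divided by $B$. Optimal loads are infima over codes and over $B$.

### B. Popularity and Placement at Different Locations

EN $n$ requests file $f$ with probability

$$p_{nf}=\boldsymbol x_f^\top\boldsymbol\theta_n\ge0,\qquad \boldsymbol x_f,\boldsymbol\theta_n\in\mathbb R^d,\qquad \sum_f p_{nf}\le1. \tag{1}$$

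This is one slot of the model in [1], with features that do not depend on $n$. Some such restriction is needed: with arbitrary EN-dependent features, $d=1$ already represents every profile.

Let $P_f=\sum_n p_{nf}$ be the aggregate popularity of $f$. Without caches, the load is the expected number of distinct requested files,

$$L=\sum_f\Big(1-\prod_n(1-p_{nf})\Big)\le\sum_f\min\{1,P_f\}.$$

A placement is *linear* if each EN stores at most $c$ whole files, forming a set

$$\mathcal C_n=\{f:\boldsymbol x_f^\top\boldsymbol\phi_n>\tau_n\}$$

for some $\boldsymbol\phi_n\ne\boldsymbol0$ and $\tau_n$. For example, $\boldsymbol\phi_n$ may be a ridge estimate of $\boldsymbol\theta_n$.

The *top-$c$ placement* is the case $\boldsymbol\phi_n=\boldsymbol\theta_n$ and $|\mathcal C_n|=c$. This definition excludes a tie between the $c$-th and $(c+1)$-th files. Otherwise, uniform popularity would allow every choice of $c$ files. The *miss ratio* is

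$$\sum_n\sum_{f\notin\mathcal C_n}p_{nf}\Big/\sum_{n,f}p_{nf}.$$

### C. Problem Formulation

Fix a placement of whole files. Let $R_0$ be the load of plain multicast, which sends each missed file once. Let $R$ be the optimal load over all delivery codes. Then $R\le R_0\le L$. We study the largest coding gain

$$G(d,\varepsilon)=\sup R_0/R,$$

where the supremum is over all $N,F,c$ and all profiles (1) whose top-$c$ placement has miss ratio at least $\varepsilon$.

We use the *acyclic bound* of index coding [10]. Suppose that ENs $n_1,\dots,n_j$ request distinct files $f_1,\dots,f_j$, and that $n_i$ stores none of $f_i,\dots,f_j$. Then the broadcast has at least $jB$ bits. Indeed, the broadcast and the rest of the library determine $f_1,\dots,f_j$ in turn.

## III. Coded Delivery Algorithm for Location Differentiated Caches

### A. An Attribute Matching Network

Let $d\ge3$, $k=d-1$ and $s=d-2$, and fix an integer $1\le\ell\le s$. Every file has a type $\boldsymbol u\in\{\pm1\}^k$, and every EN has a type $\boldsymbol v\in\{\pm1\}^k$. There are $M^3$ files and $M$ ENs of each type. Put $\boldsymbol x_f=(1,\boldsymbol u)$ and $\boldsymbol\theta_n=(k,\boldsymbol v)/(kF)$. Then

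$$p_{nf}=\frac{2\,m(\boldsymbol u,\boldsymbol v)}{kF},$$

where $m(\boldsymbol u,\boldsymbol v)$ counts the coordinates on which the types agree. Equivalently, an EN copies one uniformly chosen coordinate of its own type, draws the other $s$ coordinates uniformly, and requests a uniform file of the resulting type.

Let $c$ be the number of files with $m>\ell$ for a given EN. These files form its top-$c$ set. Define

$$\beta_j=\mathbb P\{\mathrm{Bin}(j,1/2)<\ell\}.$$

A request has $1+\mathrm{Bin}(s,1/2)$ agreements, so the miss ratio is $\beta_s$.

### B. Delivery Algorithm

Call $(\boldsymbol u,\boldsymbol v)$ the *pattern* of a request. A *group* consists of the patterns with a given disagreement set $J$ and given values outside $J$. Within a group, $m=k-|J|$ is constant. A pattern is identified by $\boldsymbol w=\boldsymbol v|_J$, since $\boldsymbol u|_J=-\boldsymbol w$. Split each group into two *classes* by the parity of the number of entries $-1$ in $\boldsymbol w$.

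Grouping pairs by their midpoint is an idea of Alon, Moitra and Sudakov [11], whose graphs were applied to caching in [12]. Within a class we use low-degree polynomials, a method brought to index coding by Lubetzky and Stav [13]. Files are represented as vectors over a prime field of order greater than $k$. The overhead of this representation vanishes as $B\to\infty$.

> **Algorithm 1: Polynomial Delivery**
>
> For each class with $m\le\ell$, set $t=\lfloor(\ell-m)/2\rfloor$ and repeat the following until all its requests are served.
>
> 1. For each pattern $\boldsymbol w$ of the class, take one unserved request and let $W_{\boldsymbol w}$ be its file. If there is none, set $W_{\boldsymbol w}=0$.
> 2. For each $I\subseteq J$ with $|I|\le t$, broadcast $X_I=\sum_{\boldsymbol w}\big(\prod_{i\in I}w_i\big)W_{\boldsymbol w}$.

**Theorem 1.** *In the above network with top-$c$ placement, as $M\to\infty$ with $d$ and $\ell$ fixed,*

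$$R_0/N\to\beta_s,\qquad \beta_{2s}-o(1)\le R/N\le2\beta_{2s}+o(1).$$

*Algorithm 1 achieves the upper bound.*

*Proof.* Firstly, we check decoding. Consider an EN whose request has pattern $\boldsymbol w$, and let $h$ denote Hamming distance. The EN agrees with the file of pattern $\boldsymbol w'$ in $m+h(\boldsymbol w,\boldsymbol w')$ coordinates. Distances within a class are even, so it stores $W_{\boldsymbol w'}$ unless $h(\boldsymbol w,\boldsymbol w')\in\{0,2,\dots,2t\}$. Let

$$g(\boldsymbol w')=\prod_{i=1}^{t}\big(h(\boldsymbol w,\boldsymbol w')-2i\big).$$

Since $h(\boldsymbol w,\boldsymbol w')=(|J|-\boldsymbol w^\top\boldsymbol w')/2$, the function $g$ is a combination of multilinear monomials of degree at most $t$. The EN can therefore compute $\sum_{\boldsymbol w'}g(\boldsymbol w')W_{\boldsymbol w'}$ from the $X_I$. Its own file has a nonzero coefficient, and every other file with a nonzero coefficient is in its cache. Hence it decodes.

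Secondly, we count transmissions. The request of a uniformly chosen EN has pattern $(\boldsymbol u,\boldsymbol v)$ with probability $\pi=2m/(k4^k)$, which is constant on each group. The number of requests with that pattern is binomial, with mean $N\pi$ and variance at most $N$. The number of patterns is fixed, so a class needs $N\pi+o(N)$ repetitions in expectation.

Let $a(\boldsymbol v)$ count the entries $-1$ of $\boldsymbol v$, and let $b(\boldsymbol u)$ count the entries $+1$ of $\boldsymbol u$. Then

$$a(\boldsymbol v)+b(\boldsymbol u)=m(\boldsymbol u,\boldsymbol v)+2\,|\{i\in J:v_i=-1\}|. \tag{2}$$

Call a pattern *low* if this quantity is at most $\ell$. By (2), a group with $m\le\ell$ has exactly as many low patterns as there are sets $I\subseteq J$ with $|I|\le t$, and the other groups have none. Each group has two classes, so the load is at most $2N\,\mathbb P\{\text{low}\}+o(N)$.

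For a random request, the copied coordinate contributes $1$ to $a+b$. Each of the other $s$ coordinates contributes two independent fair bits. Thus $\mathbb P\{\text{low}\}=\beta_{2s}$, which proves the upper bound.

Finally, all requested files are distinct except with probability at most $N^2/F=2^k/M$. This gives $R_0/N\to\beta_s$. Order the low requests by nondecreasing $a(\boldsymbol v)$. If $(\boldsymbol u',\boldsymbol v')$ comes no earlier than $(\boldsymbol u,\boldsymbol v)$, then (2) gives

$$m(\boldsymbol u',\boldsymbol v)\le a(\boldsymbol v)+b(\boldsymbol u')\le a(\boldsymbol v')+b(\boldsymbol u')\le\ell.$$

So no EN in this order stores its own file or a later one. The acyclic bound gives $R\ge N\beta_{2s}-o(N)$. ∎

For $\ell=\lfloor s/2\rfloor+1$, we have $\beta_s\ge1/2$. Markov's inequality applied to $3^{-\mathrm{Bin}(2s,1/2)}$ gives

$$\beta_{2s}\le3^{s/2}(2/3)^{2s}=(16/27)^{s/2}. \tag{3}$$

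For $\ell=\lceil3s/4\rceil$, Hoeffding's inequality gives

$$\beta_s\ge1-e^{-s/8},\qquad \beta_{2s}\le e^{-s/16}. \tag{4}$$

In the latter case, for large $d$, the caches almost never score a hit, yet they remove almost all of the load.

## IV. Load Analysis

This section bounds the gain on every network. The aim is to find a set of ENs and a set of files, with substantial traffic between them, such that none of these ENs stores any of these files. We need three lemmas, all proved in the Appendix. The first is a known rank bound; compare the bound on information storability in [20].

**Lemma 1.** *If a nonnegative matrix $(y_{nf})$ has rank at most $d$ and column sums at most $1$, then $\sum_n\max_f y_{nf}\le d$.*

The second finds many ENs whose request distributions have a large common part.

**Lemma 2.** *Let $q_n$ be finitely many probability vectors spanning a space of dimension at most $d$, each with a positive weight. For $0<\delta<1$, some index set $\mathcal U_0$ carries at least a fraction $(\delta/4)^{d-1}$ of the weight and satisfies $\sum_f\min_{n\in\mathcal U_0}q_{nf}\ge1-\delta$.*

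The third is the geometric core of the argument.

**Lemma 3.** *Let $\mu$ and $\nu$ be finitely supported distributions on points and on closed half-spaces of $\mathbb R^d$, respectively. Suppose that $\mathbb P\{\boldsymbol x\in H\}\ge\eta>0$ for independent $\boldsymbol x\sim\mu$ and $H\sim\nu$. Then there are a set $\mathcal A$ of points and a set $\mathcal U$ of half-spaces such that every member of $\mathcal U$ contains $\mathcal A$, and*

$$\mu(\mathcal A)\ge(\eta/2)^{d+1},\qquad \nu(\mathcal U)\ge\frac{(\eta/2)^{d+1}}{(d+1)^2}.$$

Alon *et al.* [14] used the Yao–Yao partition to find sets of measure $2^{-O(d)}$ on which incidence is constant, but one cannot prescribe whether it holds or fails. Fox, Pach and Suk [15] can prescribe this, for all semi-algebraic relations, with a loss of $2^{O(d\log d)}$ in the half-space case. Lemma 3 prescribes it with a singly exponential loss.

**Theorem 2.** *Consider any network satisfying (1).*

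*(a) If the top-$c$ placement has miss ratio at least $\varepsilon\in(0,1/2]$, then its optimal load satisfies*

$$R\ge(\varepsilon/16)^{3d+2}\,L.$$

*(b) If $L\ge2cd$, then every linear placement satisfies $R\ge32^{-3d-2}L$.*

*Proof.* For part (b), set $\varepsilon=1/2$. Firstly, we discount repeated requests. We choose $y_{nf}=\lambda_fp_{nf}$ with $0<\lambda_f\le1$, so that $y$ has rank at most $d$. With $Y_n=\sum_fy_{nf}$ and $Y=\sum_nY_n$, we require

$$Y\ge\frac{L}{2d},\qquad \sum_n\sum_{f\notin\mathcal C_n}y_{nf}\ge\varepsilon Y,\qquad \sum_{n:\,f\notin\mathcal C_n}y_{nf}\le1\ \text{ for all } f. \tag{5}$$

If $L\ge2cd$, take $\lambda_f=1/\max\{1,P_f\}$. The column sums are $\min\{1,P_f\}$, so $Y\ge L$. By Lemma 1, the entries with $f\in\mathcal C_n$ sum to at most $cd\le Y/2$. Hence (5) holds.

If $L<2cd$, we are in part (a). Let $\Sigma=\sum_{n,f}p_{nf}\ge L$, and take every $\lambda_f$ equal to $\min\{1,c/\Sigma\}$. Then $Y=\min\{\Sigma,c\}\ge L/(2d)$, and the miss ratio is unchanged. A missed file is less popular at EN $n$ than each of its $c$ stored files, so $y_{nf}\le Y_n/c$ for $f\notin\mathcal C_n$. Summing over $n$ gives the last condition in (5).

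Secondly, we pass to a common request distribution. For $Y_n>0$, let $q_{nf}=y_{nf}/Y_n$, and give EN $n$ weight $Y_n$. By (5), the ENs with $\sum_{f\notin\mathcal C_n}q_{nf}\ge\varepsilon/2$ have total weight at least $\varepsilon Y/2$. Apply Lemma 2 to them with $\delta=\varepsilon/4$. This gives a set $\mathcal U_0$ of weight

$$Y'\ge(\varepsilon/16)^{d-1}\,\varepsilon Y/2.$$

Put $z_f=\min_{n\in\mathcal U_0}q_{nf}$. For $n\in\mathcal U_0$, the vector $q_n-z$ is nonnegative and has sum at most $\varepsilon/4$. Hence the distribution $\mu_f=z_f/\sum_{f'}z_{f'}$ satisfies

$$\sum_{f\notin\mathcal C_n}\mu_f\ge\varepsilon/4,\qquad y_{nf}\ge Y_n\mu_f/2\qquad(n\in\mathcal U_0). \tag{6}$$

Thirdly, we use the geometry. EN $n$ lacks exactly the files whose features lie in $H_n=\{\boldsymbol x:\boldsymbol x^\top\boldsymbol\phi_n\le\tau_n\}$. Give $\boldsymbol x_f$ mass $\mu_f$, and give $H_n$ mass $Y_n/Y'$ for $n\in\mathcal U_0$. By (6), Lemma 3 applies with $\eta=\varepsilon/4$. It yields a set $\mathcal A$ of files and a set $\mathcal U\subseteq\mathcal U_0$ of ENs that store none of them, with

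$$\sum_{n\in\mathcal U}\sum_{f\in\mathcal A}y_{nf}\ge\frac{Y'}{2}\cdot\frac{(\varepsilon/8)^{2d+2}}{(d+1)^2}. \tag{7}$$

By the acyclic bound, $R$ is at least the expected number of distinct files of $\mathcal A$ requested within $\mathcal U$. Let $r_f=\sum_{n\in\mathcal U}y_{nf}$, which by (5) is at most $1$ for $f\in\mathcal A$. By independence, such a file is requested within $\mathcal U$ with probability at least $1-e^{-r_f}\ge r_f/2$. Combining (5) and (7),

$$R\ge\frac{(\varepsilon/16)^{d}\,(\varepsilon/8)^{2d+2}}{d(d+1)^2}\,L\ge(\varepsilon/16)^{3d+2}L,$$

because $d(d+1)^2\le2^{2d+2}$. ∎

Theorems 1 and 2, together with (3), (4) and $R_0\le L$, give the main conclusion.

**Corollary 1.** *For $d\ge3$ and $0<\varepsilon\le1/2$,*

$$\tfrac14\,(27/16)^{(d-2)/2}\le G(d,\varepsilon)\le(16/\varepsilon)^{3d+2}.$$

*For every fixed $\varepsilon\in(0,1)$, $G(d,\varepsilon)=2^{\Theta(d)}$ as $d\to\infty$.*

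The condition on the miss ratio cannot be dropped. Let $c=F-1$, and for $j=1,\dots,F$ let the ENs of type $j$ have

$$p_{nf}=\frac{2-\cos(2\pi(f-j)/F)}{2F}.$$

This profile satisfies (1) with $d=3$, and type $j$ lacks only file $j$. With many ENs of each type, $R_0$ approaches $F$, while the XOR of all files serves everyone.

## V. Performance Comparison

### A. Gain of Coded Delivery

The table evaluates Theorem 1 for $\ell=\lfloor s/2\rfloor+1$. The miss ratio is $1/2$ in each row. These are limits for very large networks, not simulation results.

| $d$ | Gain guaranteed by Algorithm 1 | Upper bound for any code on this network |
|---|---|---|
| 5 | 2.28 | 4.58 |
| 11 | 16.1 | 32.4 |
| 21 | 301 | 604 |

### B. Comparison with Unrestricted Placement

Now let each cache be an arbitrary function of the library, designed with full knowledge of all $\boldsymbol\theta_n$. Let $R^\ast$ be the optimal load, and define

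$$\Phi=\sum_f\min\{P_f,1/c\}.$$

The scheme below is the thresholded random placement of [5], [6]. The new part is the converse for location-dependent profiles, which combines the cut-set argument of [3] with Lemma 1.

**Theorem 3.** *In every network satisfying (1), a placement that uses only the aggregate popularities $P_f$ achieves load at most $\Phi$, and*

$$R^\ast\le\Phi\le11R^\ast+4d.$$

*Proof.* Let $\mathcal A=\{f:P_f\ge1/c\}$. If $|\mathcal A|\le c$, every EN stores $\mathcal A$. Otherwise, every EN stores a random fraction $c/|\mathcal A|$ of each file in $\mathcal A$. By [4], all requests in $\mathcal A$ can then be served with load at most $|\mathcal A|/c-1+o(1)$ as $B\to\infty$, for any number of ENs. The other requests are served by unicast. The total is at most $\Phi$.

For the converse, fix any scheme, with load $R'$. Let $T=3c$ and $y_{nf}=p_{nf}/\max\{1,TP_f\}$, and define $Y_n$ and $Y$ as before. The column sums are $\min\{P_f,1/T\}$, so $Y\ge\Phi/3$. Put

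$$\rho_n=\max\{Y_n,\ T\max_fy_{nf}\}\le1.$$

Lemma 1 applied to $Ty$ gives $\sum_n\rho_n\le Y+d$.

We construct $T$ rounds of requests, independently for each EN. Declare EN $n$ active with probability $\rho_n$. If it is active, draw a set $\mathcal S_n$ of at most $T$ files that contains each $f$ with probability $Ty_{nf}/\rho_n$. Such a distribution exists because these numbers lie in $[0,1]$ and sum to at most the integer $T$. Assign the files of $\mathcal S_n$ to distinct uniformly random rounds. For an inactive EN, let $\mathcal S_n=\emptyset$.

In a given round, EN $n$ is assigned $f$ with probability $y_{nf}$. When it has no assignment, let it request $f$ with probability $(p_{nf}-y_{nf})/(1-Y_n)$. Each round then has exactly the request distribution of the model.

For every outcome of this construction, the $T$ broadcasts and the active caches determine all files in $\bigcup_n\mathcal S_n$. Since $T\sum_ny_{nf}\le1$, file $f$ lies in this union with probability

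$$1-\prod_n(1-Ty_{nf})\ge(1-e^{-1})\,T\sum_ny_{nf}.$$

Counting bits and taking expectations gives $TR'+c(Y+d)\ge(1-e^{-1})TY$. Therefore

$$R'\ge\Big(\frac23-\frac1e\Big)\frac{\Phi}{3}-\frac d3,$$

which implies $\Phi\le11R'+4d$. ∎

The additive term has the right order. If $d$ ENs request uniformly from disjoint sets of $c$ files, then $R^\ast=0$ and $\Phi=d$.

As an illustration, suppose that $P_f\ge1$ for every file and $F\ge8cd$. Theorem 3 gives $F/(22c)\le R^\ast\le F/c$. Also $L\ge F/2$, so Theorem 2(b) applies. Every linear placement, even with the best delivery code, then satisfies

$$\tfrac12\,32^{-3d-2}\,c\le R/R^\ast\le22\,c.$$

For fixed $d$ in this regime, top-$c$ placement is a factor $\Theta(c)$ from optimal, whereas the placement that ignores location is within a factor of $22$.

## VI. Conclusion

This paper has bounded what coding on a shared link can add to location differentiated caching, for independent requests and a linear model with common features. With top-$c$ placement and a miss ratio bounded below, the largest gain is $2^{\Theta(d)}$ and does not grow without bound with the size of the network. With unrestricted placement, aggregate popularity suffices up to a constant factor and $O(d)$ files. The bases of the two exponentials in Corollary 1 do not match. Determining the exact base, and the dependence on $\varepsilon$ as $\varepsilon\to0$, is left open.

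## Appendix: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Let $f(n)$ be a column maximizing row $n$. Define a square matrix by $Q_{jf}=\sum_{n:f(n)=j}y_{nf}$. It is nonnegative with column sums at most $1$, so its eigenvalues have modulus at most $1$. Its rank is at most $d$, so at most $d$ eigenvalues are nonzero. Hence $\sum_n\max_fy_{nf}=\operatorname{tr}Q\le d$. ∎

### B. Proof of Lemma 2

Let $K$ be the convex hull of the $q_n$, of dimension $j\le d-1$. The case $j=0$ is trivial. Otherwise, the Rogers–Shephard inequality [19] states that $\operatorname{vol}(K-K)\le\binom{2j}{j}\operatorname{vol}K\le4^j\operatorname{vol}K$, where volumes are $j$-dimensional.

A translate of $\delta K$ lies in $K$, so $\operatorname{vol}(K-\delta K)\le4^j\operatorname{vol}K$. Draw $z$ uniformly from $K-\delta K$. For each $n$, the event $z\in q_n-\delta K$ has probability at least $(\delta/4)^j$. Hence some $z$ satisfies it for a set $\mathcal U_0$ with at least this fraction of the weight. All members of $K$ are probability vectors. So $z$ has sum $1-\delta$, and $q_n\ge z$ entrywise for $n\in\mathcal U_0$. ∎

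### C. Proof of Lemma 3

We use two published results.

- *Yao–Yao partition* [16], [17]. For every finite absolutely continuous measure on $\mathbb R^d$, there are a point, called the center, and $2^d$ convex cones with that apex, each carrying a fraction $2^{-d}$ of the mass, such that every closed half-space containing the center contains one of the cones.
- *Lexicographic minima* [18, Sec. 8.1]. If finitely many compact convex sets in $\mathbb R^d$ intersect, the lexicographic minimum of their intersection is also that of the intersection of at most $d$ of them. We use this as in the standard proof of the fractional Helly theorem.

Enlarge the half-spaces slightly, preserving all incidences, so that no point of the support of $\mu$ lies on a boundary. Spread the mass of each point uniformly over a small ball that meets no boundary. Call the resulting measure $\tilde\mu$.

Put $\alpha=\eta^{d+1}/2$, and draw $H_0,\dots,H_d$ independently from $\nu$. By Jensen's inequality,

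$$\mathbb E\,\tilde\mu(H_0\cap\dots\cap H_d)=\mathbb E_{\boldsymbol x\sim\mu}\big[\nu\{H:\boldsymbol x\in H\}^{d+1}\big]\ge2\alpha.$$

Call a tuple *heavy* if its intersection has mass at least $\alpha$. The random tuple is thus heavy with probability at least $\alpha$.

For each heavy tuple, fix a Yao–Yao partition of the restriction of $\tilde\mu$ to the intersection. Each cone has $\tilde\mu$-mass at least $\alpha2^{-d}$. The center lies in the intersection. Otherwise, some closed half-space would contain the center and avoid the intersection, although it contains a cone of positive restricted mass.

Let $K$ be the convex hull of these finitely many centers. For a heavy tuple, the compact convex sets $K\cap H_0,\dots,K\cap H_d$ intersect. So one of them contains the lexicographic minimum of the intersection of the other $d$. By symmetry, with probability at least $\alpha/(d+1)$, the set $K\cap H_1\cap\dots\cap H_d$ is nonempty and $H_0$ contains its lexicographic minimum. Fixing suitable $H_1,\dots,H_d$ gives a point $\boldsymbol o\in K$ with

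$$\nu\{H:\boldsymbol o\in H\}\ge\frac{\alpha}{d+1}.$$

By Carathéodory's theorem, $\boldsymbol o$ is a convex combination of at most $d+1$ centers. A half-space containing $\boldsymbol o$ contains one of these centers, and hence one of their at most $(d+1)2^d$ cones. Therefore some cone $C$ is contained in every member of a set $\mathcal U$ of half-spaces with

$$\nu(\mathcal U)\ge\frac{\alpha2^{-d}}{(d+1)^2}.$$

Let $\mathcal A$ be the set of points whose balls meet $C$. Then $\mu(\mathcal A)\ge\tilde\mu(C)\ge\alpha2^{-d}$. Each such ball meets every $H\in\mathcal U$, and so lies inside it. Since $\alpha2^{-d}=(\eta/2)^{d+1}$, the lemma follows. ∎
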